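\documentclass[journal]{IEEEtran}
\usepackage{cite,amsthm,amsmath,amssymb,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\allowdisplaybreaks
\begin{document}

\title{Optimal Arrival Processes for Many Independent Sensors in a Preemptive Status Update System: AoI Violation Exponents and a Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Statistical guarantees on the age of information (AoI) in multi-source queues are usually designed by tuning the rates of Poisson streams. This paper optimizes the streams themselves. We consider $N$ independent sensors that receive no feedback and share a bufferless preemptive server under a total arrival rate budget $\lambda$. The maximal AoI violation probability is minimized over all stationary arrival processes. Let $N\to\infty$, let the AoI thresholds $w_i$ have bounded ratios, and put $W=(\sum_i 1/w_i)^{-1}$. For every service time distribution, the logarithm of the minimum, divided by $W$, tends to $-C_1$ if $1\ll W\ll N$ and to $-C_2$ if $W\gg N$. Both constants are given by variational formulas, and $0<C_1<C_2\le\infty$ always holds. Explicit formulas are derived for log-concave, deterministic and decreasing-failure-rate service times. For exponential service with rate $\mu$, $C_1=\lambda\ln(1+\mu/\lambda)$ and $C_2=\mu$, whereas the best Poisson allocation attains $\lambda\mu/(\lambda+\mu)$. Arrival processes approaching both limits are constructed.
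\end{abstract}

\section{Introduction}
Real-time monitoring over the Internet of things requires that the information from every sensor be fresh. Freshness is measured by the age of information (AoI), the time since the newest delivered update was generated \cite{kaul}. When stale information is dangerous, the relevant quantity is the probability that the AoI exceeds a threshold, and this violation probability must be very small.

A basic model for sensors sharing a transmitter is the multi-source bufferless preemptive queue. With Poisson arrivals, its average AoI was found for exponential service in \cite{yates} and for general service in \cite{najm}. The joint transform of the ages was obtained in \cite{jiang}. Zhang et al.\ \cite{zhang} derived the violation probabilities and proposed to minimize the largest of them under a constraint on the total arrival rate. For exponential service, they proved that the choice of the Poisson rates is a convex problem. Later work treats several servers \cite{akar} and other preemption rules \cite{moltafet}, again with Poisson arrivals.

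Less is known about the choice of the arrival process. For one source, AoI distributions under renewal arrivals were derived in \cite{inoue}. Talak et al.\ \cite{talak} showed that periodic arrivals minimize the average AoI of the single-source preemptive G/M/1 queue. Inoue and Mandjes \cite{mandjes} analyzed one renewal stream in Poisson background traffic under first come first served. For slotted random access without feedback, Zhu et al.\ \cite{zhu} found the best many-user average AoI within a class of backoff protocols.

\subsection{Motivations and Novelty}
A designer who can set the rate of a sensor can also decide when it samples. The question behind \cite{zhang} is therefore how small the maximal violation probability can be for a given sampling budget. We keep the queue, the independent sensors, the budget and the AoI objective of \cite{zhang}. We allow any stationary arrival processes and any service time distribution.

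Two difficulties arise. First, a converse must cover bursty and long-range dependent streams, and must be accurate for exponentially rare events. Poisson approximation and positive correlation were used in \cite{zhu} to bound the probability of a fixed number of consecutive failures. Here the number of failures grows, and the error of such an approximation can exceed the probability being estimated. We prove a correlation inequality whose error is proportional to the probability of the rare event.

Second, the resulting bound fails once the logarithm of the required reliability is much larger than $N$. Deterministic schedules then do strictly better. Guarantees that hold for all clock offsets go back to the protocol sequences of Massey and Mathys \cite{massey}, and short sequences were constructed in \cite{shum}. Advantages of deterministic over random access patterns were also reported in \cite{kotaba}. In our queue, a schedule must control the whole distribution of the times for which updates are left undisturbed.

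\subsection{Contributions and Organization}
The main results concern $N\to\infty$ independent sensors without feedback, with AoI thresholds of bounded ratios.
\begin{itemize}
\item For every service time distribution, the optimal exponent of the maximal violation probability is determined for $1\ll W\ll N$ and for $W\gg N$, where $W=(\sum_i1/w_i)^{-1}$. The two constants always differ, so a phase transition occurs when $W$ is of order $N$.
\item The constants are evaluated for log-concave, deterministic and decreasing-failure-rate service times. These include the three distributions compared in \cite{zhang}. For exponential service, the gain over the best Poisson allocation is unbounded as $\lambda/\mu\to0$.
\item Arrival processes approaching both constants are given. For the distributions just listed, one randomly placed update per frame is asymptotically optimal in the first regime. For some other distributions, bursts are strictly better.
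\end{itemize}

Section \ref{s2} gives the model. Section \ref{s3} states the optimal exponents, and Section \ref{s4} evaluates them. Section \ref{s5} describes the arrival processes. Sections \ref{s6} and \ref{s7} contain numerical values and conclusions. The longer proofs are in the Appendix.

\section{System Model}\label{s2}
Sensor $i\in\{1,\dots,N\}$ generates updates at the points of a stationary simple point process $\Phi_i$ with rate $\lambda_i$. A \emph{design} is a choice of independent $\Phi_1,\dots,\Phi_N$ with $\sum_i\lambda_i\le\lambda$, where $0<\lambda<\infty$. Examples are renewal streams, Markov-modulated streams, and periodic patterns with independent uniform clock offsets.

Service times are i.i.d.\ and independent of the arrivals. A generic service time $S$ has distribution function $G$ on $(0,\infty)$. Its Laplace transform and cumulative hazard are
\[
L_S(\ell)=\E e^{-\ell S},\qquad \Lambda(s)=-\ln\Pr\{S>s\}\in[0,\infty].
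\]
Every arrival discards the update in service. Thus an update generated at $t$ is delivered, at time $t+S$, if and only if $S\le X(t)$. Here $X(t)$ is the time from $t$ to the next arrival from any sensor.

The AoI $\Delta_i$ exceeds $w$ at time $w$ exactly when no update of sensor $i$ is both generated and delivered in $[0,w]$. The stationary violation probability is therefore
\begin{equation}\label{viol}
P_i^{\rm A}(w)=\E\exp\Big(-\!\!\sum_{t\in\Phi_i\cap[0,w]}\!\!\Lambda\big(\min\{X(t),w-t\}\big)\Big).
\end{equation}

\begin{defn}[Violation Exponent]
Given thresholds $w_1,\dots,w_N$, the exponent of a design is $\Gamma=-\ln\max_iP_i^{\rm A}(w_i)$. Its supremum over all designs is $\Gamma^*$.
\end{defn}

We assume $\max_iw_i\le K\min_iw_i$ and write
\[
W=\Big(\sum\nolimits_i1/w_i\Big)^{-1},\qquad \alpha_i=W/w_i .
\]
Then $\sum_i\alpha_i=1$ and $1/(KN)\le\alpha_i\le K/N$. For equal thresholds $w$, we have $W=w/N$. Throughout, $N\to\infty$ while $G$, $\lambda$ and $K$ stay fixed.

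Let $\mathcal F$ be the set of concave nondecreasing functions $\varphi$ on $[0,\infty)$ with $0\le\varphi(s)\le\lambda s$. The symbol $\varphi'$ denotes the left derivative, so $\varphi'(s)\le\varphi(s)/s$. Put
\[
\varphi_i(s)=\Pr\{\Phi_i\cap(0,s)\neq\emptyset\}.
\]
By the Palm--Khinchin equations \cite{daley}, $\varphi_i$ is concave and $\varphi_i(s)\le\lambda_is$. Moreover, $\varphi_i'(s)$ is the rate of those points of $\Phi_i$ whose successor in $\Phi_i$ is at distance at least $s$.

We use three standard inequalities.
\begin{itemize}
\item \emph{Harris} \cite{last}: bounded functions of a Poisson process that are both increasing, or both decreasing, are nonnegatively correlated.
\item \emph{Le Cam} \cite{lecam}: independent items, present with probabilities $p_j$, are within total variation distance $\sum_jp_j^2$ of the Poisson process of items with the same intensity.
\item \emph{McDiarmid} \cite{mcd}: if each of $n$ independent variables can change a function by at most $c$, then the function falls $y$ below its mean with probability at most $e^{-2y^2/(nc^2)}$.
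\end{itemize}

\section{Optimal Exponents for General Service}\label{s3}
\subsection{Two Constants}
A \emph{burst} is a nonempty finite set $B$ of times. A \emph{burst measure} is a nonzero measure $\nu$ on the bursts in some interval $[0,b]$, with $\int|B|\,\nu(\dd B)\le\lambda$. Let $\Pi_\nu$ be the union of the sets $u+B$, where the pairs $(u,B)$ form a Poisson process with intensity $\dd u\,\nu(\dd B)$.

Insert a fixed burst $B$ into $\Pi_\nu$. For $t\in B$, let $X(t)$ be the distance to the next point of $B\cup\Pi_\nu$, and put $Z_B=\sum_{t\in B}\Lambda(X(t))$. Then $\E e^{-Z_B}$ is the probability that the whole burst is lost. Define
\begin{align}
C_1&=\sup_\nu\int-\ln\E\big[e^{-Z_B}\big]\,\nu(\dd B),\label{C1}\\
C_2&=\sup_\nu\int\E[Z_B]\,\nu(\dd B).\label{C2}
\end{align}
The two formulas differ only in the order of the logarithm and the expectation.

\begin{prop}\label{gap}
For every service time distribution, $0<C_1<C_2\le\infty$. If $S$ is bounded, then $C_2=\infty$. Otherwise
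\begin{equation}\label{I}
C_2=\sup_{\varphi\in\mathcal F}I(\varphi),\qquad I(\varphi)=\int\varphi'e^{-\varphi}\,\dd\Lambda .
\end{equation}
\end{prop}
\begin{proof}See Appendix A.\end{proof}

\subsection{Optimal Exponent Below the Transition}
\begin{thm}\label{t1}
In the model of Section \ref{s2}, if $W\to\infty$ and $W/N\to0$, then $\Gamma^*/W\to C_1$.
\end{thm}
\begin{proof}
The converse is in Appendix B. Achievability is Proposition \ref{framed}.
\end{proof}

The converse rests on the following lemma. Let $\omega_1,\dots,\omega_n$ be independent random elements. Consider events that are also defined when a coordinate is \emph{removed}, that is, replaced by $\emptyset$. Such an event is \emph{monotone} if a removal never makes it occur when it did not occur before. A coordinate is \emph{pivotal} if its removal destroys the event.

\begin{lem}\label{corr}
Let $\mathcal A$ and $\mathcal B$ be monotone. Suppose that $j$ can be pivotal for $\mathcal A$ only when $\omega_j$ lies in a fixed set of probability at most $p$. Suppose also that $\mathcal B$ never has more than $k$ pivotal coordinates. Then
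\[
\Pr(\mathcal A\cap\mathcal B)\ge\big(\Pr(\mathcal A)-kp\big)\Pr(\mathcal B).
\]
\end{lem}
\begin{proof}
We follow the martingale proof of the Harris inequality and keep the error term. Let $a_j$ and $b_j$ be the conditional probabilities, given $\omega_1,\dots,\omega_j$, that $j$ is pivotal for $\mathcal A$ and for $\mathcal B$. Let $\bar a_j$ and $\bar b_j$ be their averages over $\omega_j$.

The indicator of $\mathcal A$ is the indicator that $j$ is pivotal plus a function not involving $\omega_j$. Its $j$-th martingale difference is therefore $a_j-\bar a_j$, and likewise for $\mathcal B$. Since $a_jb_j\ge0$ and $\bar a_j\le p$, the covariance of the two indicators is
\[
\sum_j\E[a_jb_j-\bar a_j\bar b_j]\ge-p\sum_j\E b_j\ge-pk\Pr(\mathcal B).\qedhere
\]
\end{proof}

In our application, $p$ is roughly $1/N$ and $k$ is roughly $W$. This is where the condition $W\ll N$ enters.

\subsection{Optimal Exponent Above the Transition}
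\begin{thm}\label{t2}
In the model of Section \ref{s2}, if $W/N\to\infty$, then $\Gamma^*/W\to C_2$.
\end{thm}
\begin{proof}
The converse is in Appendix C. Achievability is Proposition \ref{det}.
\end{proof}

\begin{rem}
Below the transition, no design can prevent a sensor from meeting unusually heavy interference, and \eqref{C1} pays for this event. Above it, essentially the average amount of service can be guaranteed in every window. The remaining risk then comes from the service times alone.
\end{rem}

\section{Optimal Exponents in Closed Form}\label{s4}
A stream of isolated updates corresponds to $\nu=\ell\delta_{\{0\}}$. Its value in \eqref{C1} is $-\ell\ln(1-L_S(\ell))$. For two large classes of distributions, no burst measure does better than the best such stream.

\begin{thm}\label{t3}
(a) If $S$ is deterministic or has a log-concave density, then
\[
C_1=\sup_{0<\ell\le\lambda}-\ell\ln\big(1-L_S(\ell)\big),\qquad C_2=\lim_{s\to\infty}\frac{\Lambda(s)}{s}.
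\]
(b) If $S$ has a decreasing failure rate, i.e., $\Lambda$ is concave, then
\[
C_1=-\lambda\ln\big(1-L_S(\lambda)\big),\qquad C_2=\lambda\int e^{-\lambda s}\,\dd\Lambda(s).
\]
\end{thm}
\begin{proof}See Appendix D.\end{proof}

\begin{cor}\label{expo}
For exponential service with rate $\mu$,
\[
C_1=\lambda\ln(1+\mu/\lambda),\qquad C_2=\mu .
\]
As $N,W\to\infty$, the best exponent of a Poisson design is $(C_0+o(1))W$, where $C_0=\lambda\mu/(\lambda+\mu)$.
\end{cor}
\begin{proof}
The first claim is Theorem \ref{t3}(b). Consider Poisson streams of total rate $\ell\le\lambda$. By \cite[Corollary 2]{zhang},
\[
P_i^{\rm A}(w)=\frac{a_ie^{b_iw}-b_ie^{a_iw}}{a_i-b_i},
\]
where $a_i>b_i$ are the roots of $s^2+(\ell+\mu)s+\lambda_i\mu$. All but $\sqrt N$ sensors have $\lambda_i\le\lambda/\sqrt N$. For these, uniformly,
\[
-\ln P_i^{\rm A}(w_i)=(1+o(1))\frac{\lambda_i\mu w_i}{\ell+\mu}+o(1).
\]
Multiplying by $\alpha_i$ and summing gives $\Gamma\le(C_0+o(1))W$. The allocation $\lambda_i=\lambda\alpha_i$ attains this bound.
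\end{proof}

\begin{rem}
For $S=1/\mu$ and $\lambda\ge\mu\ln2$, Theorem \ref{t3} gives $C_1=\mu(\ln2)^2$. The same constant arises in two-stage group testing, where the converse also uses a correlation inequality \cite{mezard}.
\end{rem}

\begin{rem}
Isolated updates are not always optimal. Take $\lambda=1$ and a large integer $T$. Let $S$ equal $1$ with probability $\epsilon$, equal $T$ with probability $\epsilon T$, and equal $\epsilon^{-2}$ otherwise. Then
\[
1-L_S(\ell)\ge(1-\epsilon e^{-\ell}-\epsilon Te^{-T\ell})(1-e^{-\ell/\epsilon^2}).
\]
As $\epsilon\to0$, isolated updates thus yield at most $\epsilon\sup_\ell(\ell e^{-\ell}+T\ell e^{-T\ell})+O(\epsilon^2)$. This supremum tends to $e^{-1}$ as $T\to\infty$.

Now use the burst $\{0,1,\dots,T-1\}$ at rate $1/T$. Updates with $S\le T$ are delivered at rate $\epsilon(e^{-1}+e^{-2+1/T})$, and a burst contains two such updates with probability $O(\epsilon^2)$. Since $-\ln f\ge1-f$, we get $C_1\ge\epsilon(e^{-1}+e^{-2})-O(\epsilon^2)$.
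\end{rem}

\section{Optimizing the Arrival Processes}\label{s5}
In a \emph{framed design}, sensor $i$ divides time into frames of length $1/(\rho\alpha_i)$, with a uniform offset. In each frame it starts a fixed number of bursts at independent uniform times. The bursts are drawn independently from prescribed distributions.

\begin{prop}\label{framed}
For every $c<C_1$, there is a framed design with $\liminf\Gamma/W\ge c$ as $N,W\to\infty$. With one update per frame and $\rho=\ell\le\lambda$, one obtains $\liminf\Gamma/W\ge-\ell\ln(1-L_S(\ell))$.
\end{prop}
\begin{proof}See Appendix E.\end{proof}

In a \emph{periodic design}, each sensor repeats one fixed pattern with its own period. Only the clock offsets are random.

\begin{prop}\label{det}
Let $N\to\infty$ and $W/N\to\infty$. For every $c<C_2$ and all large $N$, there is a periodic design with $\Gamma\ge cW$. If $S$ is bounded, there is one whose violation probabilities are all zero.
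\end{prop}
\begin{proof}See Appendix F.\end{proof}

The construction uses a bounded number of patterns, each a frozen sample of a Poisson burst process. By the Harris inequality, shifted copies of one pattern interfere no more than independent copies do. Convexity then reduces the problem to overlaps between pairs of sensors, which are controlled by the choice of periods.

\section{Numerical Results}\label{s6}
Table \ref{tab} evaluates Corollary \ref{expo}. Its entries are limiting constants, not simulation results.

\begin{table}[h]
\centering
\caption{Exponent per unit of $W$ for exponential service, $\mu=1$.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$\lambda$&$C_0$ (Poisson)&$C_1$&$C_2$&$C_1/C_0$\\
\midrule
0.01&0.0099&0.0462&1&4.66\\
0.1&0.0909&0.2398&1&2.64\\
0.6&0.3750&0.5885&1&1.57\\
0.8&0.4444&0.6487&1&1.46\\
\bottomrule
\end{tabular}
\end{table}

For a target probability $\epsilon$ with $1\ll\ln(1/\epsilon)\ll N$, the smallest common AoI threshold is asymptotically $N\ln(1/\epsilon)/C_1$. The last column is therefore the factor by which Poisson sampling inflates the threshold. For $\ln(1/\epsilon)\gg N$, the smallest threshold is asymptotically $N\ln(1/\epsilon)/\mu$, whatever the fixed budget $\lambda$.

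\section{Conclusion}\label{s7}
We minimized the maximal AoI violation probability of many independent feedback-free sensors with comparable thresholds, over all stationary arrival processes. For every service time distribution, the optimal exponent per unit of $W$ is $C_1$ for $1\ll W\ll N$ and a strictly larger constant $C_2$ for $W\gg N$. The exponent when $W/N$ has a finite positive limit remains open. Fixed $N$ and the peak AoI are not treated here.

\appendix
\subsection{Proof of Proposition \ref{gap}}
Isolated updates show that $C_1>0$. For $t\in B$, let $z_t$ be the distance to the next point of $B$, with $z_t=\infty$ for the last point. The process $\Pi_\nu$ misses an interval of length $s$ with probability $e^{-\varphi_\nu(s)}$, where
\[
\varphi_\nu(s)=\int\sum_{t\in B}\min\{z_t,s\}\,\nu(\dd B).
\]
Thus $\varphi_\nu\in\mathcal F$ and $\varphi_\nu'(s)=\int\#\{t\in B:z_t\ge s\}\,\nu(\dd B)$.

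\emph{1) The formula for $C_2$.} We have $\Pr\{X(t)\ge s\}=e^{-\varphi_\nu(s)}$ for $s\le z_t$, and this probability is zero for $s>z_t$. If $S$ is bounded, the last point of $B$ gives $\E Z_B=\infty$. Otherwise, $\int\E Z_B\,\dd\nu=I(\varphi_\nu)$.

Given $\varphi\in\mathcal F$, put $z(x)=\sup\{s:\varphi'(s)\ge x\}$, with $\sup\emptyset=0$. Let $\nu_n$ give mass $\lambda/n$ to one burst with successive gaps $\min\{z(r\lambda/n),n\}$, $2\le r\le n$, omitting zero gaps. Then $|\varphi_{\nu_n}'-\varphi'|\le\lambda/n$ on $(0,n]$. Fatou's lemma gives $C_2\ge I(\varphi)$, which proves \eqref{I}.

\emph{2) An upper bound on $C_1$.} For nonzero $\varphi\in\mathcal F$, define
\[
q(s)=\int_{(0,s]}e^{-\varphi}\,\dd G,\qquad H=-\ln(1-q),
\]
and $J(\varphi)=\int\varphi'\,\dd H$. For $\varphi=\varphi_\nu$, we have $\E e^{-\Lambda(X(t))}=1-q(z_t)$. Each $e^{-\Lambda(X(t))}$ is increasing in $\Pi_\nu$, so the Harris inequality gives $-\ln\E e^{-Z_B}\le\sum_{t\in B}H(z_t)$. Hence
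\begin{equation}\label{J}
C_1\le\sup_\nu J(\varphi_\nu)\le\bar J:=\sup_{\varphi\in\mathcal F\setminus\{0\}}J(\varphi).
\end{equation}
Note that $H\le\Lambda$ and $q(\infty)-q(s)\le e^{-\varphi(s)}(1-q(s))$. Splitting the integral $J$ at $s$ gives
\begin{equation}\label{Jb}
J(\varphi)\le\lambda\Lambda(s)-\frac{\varphi(s)}s\ln\big(1-e^{-\varphi(s)}\big)\le\lambda\Lambda(s)+\frac1s .
\end{equation}
So $\bar J<\infty$, which settles the case of bounded $S$.

\emph{3) Strictness.} Let $S$ be unbounded, and write $G\{s\}$ for the atom of $G$ at $s$. Then
\begin{align*}
\frac{\dd H}{\dd G}(s)&=\int_0^1\frac{e^{-\varphi(s)}\,\dd u}{1-q(s-)-ue^{-\varphi(s)}G\{s\}},\\
\frac{\dd\Lambda}{\dd G}(s)&=\int_0^1\frac{\dd u}{1-G(s-)-uG\{s\}}.
\end{align*}
Take $\varphi_n$ with $J(\varphi_n)\to\bar J$, converging locally uniformly to some $\varphi\in\mathcal F$. If $\varphi=0$, then \eqref{Jb} gives $\bar J\le\lambda\Lambda(0+)=0$, which is false. So $\varphi\ne0$ and $q(\infty)<1$.

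The densities $\dd H_n/\dd G$ are therefore uniformly bounded and converge pointwise. Concavity gives $\limsup\varphi_n'\le\varphi'$. By the reverse Fatou lemma, $J(\varphi)=\bar J$.

Finally, $\dd H/\dd G<e^{-\varphi}\,\dd\Lambda/\dd G$ wherever $G(s)>0$, hence $G$-almost everywhere. Since $0<J(\varphi)<\infty$, we obtain $C_1\le J(\varphi)<I(\varphi)\le C_2$.

\subsection{Proof of the Converse in Theorem \ref{t1}}
Take any sequence of designs. Put $\eta=(W/N)^{1/4}$ and $k=\eta^2N$. Call sensor $i$ \emph{light} if $\lambda_i\le\lambda/(\eta N)$. At most $\eta N$ sensors are not light, so the light ones have $\sum\alpha_i\ge1-K\eta$.

Fix $0<\delta<C_1/(6K\lambda)$. Fix $s_1>0$ with $\Lambda(s_1)\le\delta$, and $s_0>\max\{s_1,1/\delta\}$. Say that an update \emph{fails} if $X(t)<\min\{S,s_0\}$. A failed update is not delivered.

Fix a light sensor $i$, and let $n_i$ be its number of updates in $[0,w_i]$. Since $\E n_i\le\lambda KW/\eta=\lambda K\eta k$, we have $\Pr\{n_i>k\}\le\lambda K\eta$. Suppose that, given $\Phi_i$ with $n_i\le k$, all these updates fail with probability at least $e^{-U_i}$, where $U_i\ge0$. Jensen's inequality on $\{n_i\le k\}$ then gives
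\begin{equation}\label{U}
\Gamma\le(1+o(1))\E U_i+o(1),
\end{equation}
uniformly in light $i$.

We construct $U_i$ by treating the updates one at a time or in groups. The \emph{cost} of a step is minus the logarithm of its conditional failure probability, given the event $\mathcal B$ that all updates treated earlier fail.

Given $\Phi_i$ and the service times, $\mathcal B$ is monotone in the other sensors. It has at most $k$ pivotal sensors, because one arrival suffices to cause each failure. Different steps use different service times. So we may apply Lemma \ref{corr} conditionally on the service times and then average.

\emph{1) Single updates.} Let $x/N$ be a median of the numbers $\varphi_j(s_1)$. If $x=0$, some sensor is silent and $\Gamma=0$. Otherwise put $\bar x=\min\{x,1\}$.

At least $N/3$ sensors $j\ne i$ have $\varphi_j(s_1)\ge\bar x/N$. Attach to each an independent coin with heads probability $\bar x/(N\varphi_j(s_1))$. Let $\mathcal A$ be the event that one of them has heads and an arrival in $(t,t+s_1)$. Lemma \ref{corr} with $p=\bar x/N$ gives, for large $N$,
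\[
\Pr(\mathcal A\mid\mathcal B)\ge1-e^{-\bar x/3}-\eta^2\bar x\ge\bar x/5 .
\]
Let $z$ be the distance from $t$ to the next point of $\Phi_i$. The update at $t$ fails if $S>s_1$ and either $z<s_1$ or $\mathcal A$ occurs. Its cost is thus at most
\begin{equation}\label{single}
\delta+\mathbf 1\{z\ge s_1\}\ln(5/\bar x).
\end{equation}

Some sensor has both $\lambda_i\le3\lambda/N$ and $\varphi_i(s_1)\le x/N$, and it is light for large $N$. For this sensor, \eqref{single} and $\varphi_i'(s_1)\le\varphi_i(s_1)/s_1$ allow
\[
\E U_i\le KW\big(3\lambda\delta+(x/s_1)\ln(5/\bar x)\big).
\]
By \eqref{U}, there is a constant $x_0\in(0,1)$ such that $x\le x_0$ implies $\Gamma\le C_1W$ for large $N$. We may therefore assume $x>x_0$. Put $h=\ln(5/x_0)$, and let $i$ again be any light sensor.

\emph{2) Groups.} Choose $b>s_0$, and then $n_0$, so large that
\[
h\big(s_0/b+(b/s_1+1)/n_0\big)<\delta .
\]
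The \emph{cores} are the intervals $[mb,mb+b-s_0)$, $0\le m<\lfloor w_i/b\rfloor$. The updates of sensor $i$ in a core form a group if their number is between $1$ and $n_0$. All remaining updates are treated singly.

The expected number of cores with more than $n_0$ updates is at most $\lambda_iw_i/n_0$. Each contains at most $b/s_1+1$ updates with $z\ge s_1$. The part of $[0,w_i]$ outside the cores has length at most $w_is_0/b+b$. By \eqref{single}, the single updates have expected total cost at most $2\delta\lambda_iw_i$ for large $N$.

Define a burst measure by
\[
\nu=\frac1b\sum_{j\text{ light}}\operatorname{Law}\big(\Phi_j\cap[0,b-s_0)\big),
\]
restricted to nonempty sets. Let $\tilde f(B)$ be the probability that all updates of $B$ fail when $B$ is inserted into $\Pi_\nu$. We claim that, uniformly, a group $mb+B$ costs at most $-\ln\tilde f(B)+o(1)$.

\emph{3) Proof of the claim.} By stationarity take $m=0$. Let $\mathcal A$ be the event that each interval $(t,t+\min\{S_t,s_0\})$, $t\in B$, contains a point of $B$ or of another light sensor. These intervals lie in $[0,b)$. Lemma \ref{corr} with $p=\lambda b/(\eta N)$ gives $\Pr(\mathcal A\mid\mathcal B)\ge\Pr(\mathcal A)-\lambda b\eta$. We now modify the interference three times.

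First, replace it by a Poisson$(1)$ number of independent copies of each light $\Phi_j$, including $j=i$. By Le Cam's inequality, this changes $\Pr(\mathcal A)$ by at most $p\lambda b+p=o(1)$.

Second, give each copy an independent uniform phase $u\in[0,b)$. Keep only its \emph{pieces} in the intervals $[u+nb,u+nb+b-s_0)$, $n\in\mathbb Z$. Deleting points cannot increase $\Pr(\mathcal A)$.

Third, replace the collection of pieces by a Poisson process of pieces with the same intensity. The result is $\Pi_\nu$. This step does not increase $\Pr(\mathcal A)$ either, as we now check.

Fix the service times. The intervals have length at most $s_0$, so the pieces of one copy hit disjoint sets of intervals. Classify the copies by this family of disjoint sets; there are finitely many classes. Modify one class at a time, conditioning on all other points. Suppose the class has mean number $y$, and that $r\ge1$ of its sets are needed to complete $\mathcal A$. The probability changes from $1-e^{-y}$ to $(1-e^{-y})^r$. If no set is needed, or the class cannot complete $\mathcal A$, nothing changes.

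Hence the group fails with conditional probability at least $\tilde f(B)-o(1)$. By \eqref{single}, this probability is also at least $e^{-n_0(\delta+h)}$. It is therefore at least $(1-o(1))\tilde f(B)$, as claimed.

\emph{4) Summation.} Multiply \eqref{U} by $1/w_i$ and sum over the light sensors. This gives
\[
\frac\Gamma W\le(1+o(1))\Big(\int-\ln\tilde f\,\dd\nu+2\delta\lambda\Big)+o(1).
\]
All updates of $B$ fail if all are lost and all have $X(t)<s_0$. By the Harris inequality,
\[
\tilde f(B)\ge\E[e^{-Z_B}]\,\big(1-e^{-\varphi_\nu(s_0)}\big)^{\#\{t\in B:\,z_t\ge s_0\}} .
\]
As in \eqref{Jb}, it follows that $\int-\ln\tilde f\,\dd\nu\le C_1+1/s_0$. Thus $\limsup\Gamma/W\le C_1+\delta+2\delta\lambda$. Letting $\delta\to0$ completes the proof.

\subsection{Proof of the Converse in Theorem \ref{t2}}
We may assume $C_2<\infty$. Put $\varphi=\sum_j\varphi_j\in\mathcal F$. The updates of sensor $i$ with $X(t)\ge s$ have rate $\varphi_i'(s)\prod_{j\neq i}(1-\varphi_j(s))$. Jensen's inequality in \eqref{viol} gives
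\[
\Gamma/w_i\le\int\varphi_i'\,e^{\varphi_i-\varphi}\,\dd\Lambda .
\]
Fix $\delta\in(0,1)$. Discard the $m=\lceil\delta^{-2}\rceil$ sensors with the smallest values of $\inf\{s:\varphi_i(s)>\delta\}$.

If a remaining sensor has $\varphi_i(s)>\delta$, then $\varphi(s)\ge m\delta\ge1/\delta$. Since $\varphi_i\le1$, every remaining sensor satisfies $\varphi_i\le\delta+\delta\varphi$. Summing over these sensors and using \eqref{I},
\[
\Big(1-\frac{Km}N\Big)\frac\Gamma W\le\frac{e^\delta}{1-\delta}I\big((1-\delta)\varphi\big)\le\frac{e^\delta C_2}{1-\delta}.
\]
Let $N\to\infty$ and then $\delta\to0$.

\subsection{Proof of Theorem \ref{t3}}
Isolated updates give the lower bounds on $C_1$. By \eqref{J}, it remains to bound $J(\varphi)$ for $\varphi=\varphi_\nu$.

\emph{1) Deterministic service.} If $S=d$, put $\ell=\varphi(d)/d\le\lambda$. Then $\varphi'(d)\le\ell$, so $J(\varphi)\le-\ell\ln(1-e^{-\ell d})$.

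\emph{2) Log-concave density $g$.} Put $Q=q(\infty)\in[L_S(\lambda),1)$, and choose $\ell\in(0,\lambda]$ with $L_S(\ell)=Q$. The function $D(s)=e^{-\varphi(s)}-e^{-\ell s}$ satisfies $\int Dg=0$. It therefore vanishes at some $c$ in the interior of the support of $g$. Since $\varphi(s)/s$ is nonincreasing, $(s-c)D(s)\ge0$.

For $y>0$, log-concavity gives
\[
(s-c)\big[g(s-y)g(c)-g(c-y)g(s)\big]\ge0 .
\]
Integrating the bracket against $D$ yields $\int D(s+y)g(s)\,\dd s\ge0$. Subtract $\int Dg=0$, divide by $y$, and let $y\to0$. As $D$ is Lipschitz, $\int D'g\ge0$. This says that $\int\varphi'\,\dd q\le\ell Q$.

Now $\varphi'$ is nonincreasing and $1/(1-q)$ is nondecreasing. Chebyshev's integral inequality gives
\[
J(\varphi)\le\frac1Q\int\varphi'\,\dd q\int\frac{\dd q}{1-q}\le-\ell\ln(1-Q).
\]

\emph{3) Concave $\Lambda$.} Suppose first that $\varphi$ is piecewise linear, with last slope $\ell>0$ on $[s,\infty)$. The contribution of this half-line to $J$ is
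\[
\ell\big(H(\infty)-H(s)\big)=-\ell\ln\E e^{-\xi\Lambda_s(Y/\ell)} .
\]
Here $\Lambda_s(y)=\Lambda(s+y)-\Lambda(s)$ and $Y$ is a unit exponential variable. The variable $\xi$ is an independent Bernoulli variable with mean $e^{-\varphi(s)-\Lambda(s)}/(1-q(s))$.

For $\ell'>\ell$, concavity gives $\Lambda_s(Y/\ell')\ge(\ell/\ell')\Lambda_s(Y/\ell)$. By Jensen's inequality,
\[
\E e^{-\xi\Lambda_s(Y/\ell')}\le\big(\E e^{-\xi\Lambda_s(Y/\ell)}\big)^{\ell/\ell'} .
\]
So raising the last slope does not decrease $J$. Raise it to the preceding slope, repeat, and finally raise the single remaining slope to $\lambda$. This gives $J(\varphi)\le-\lambda\ln(1-L_S(\lambda))$. Since $G$ has a density, piecewise linear interpolation and Fatou's lemma extend the bound to every $\varphi_\nu$.

\emph{4) The constant $C_2$.} For bounded $S$, both sides of the formula in (a) are infinite. Otherwise $I(\varphi)=\int\Lambda'\,\dd(1-e^{-\varphi})$.

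In case (a), $\Lambda'$ is nondecreasing. Its limit bounds $I$, and is approached by $\varphi(s)=\ell s$ as $\ell\to0$. In case (b), $\Lambda'$ is nonincreasing and $1-e^{-\varphi(s)}\le1-e^{-\lambda s}$. So $\varphi(s)=\lambda s$ is optimal.

\subsection{Proof of Proposition \ref{framed}}
Choose $\nu$, on bursts in $[0,b]$, whose value in \eqref{C1} exceeds $c$. Let $f_{s_0}(B)$ be the probability that no update of $B$ with service time at most $s_0$ is delivered in $\Pi_\nu$. As $s_0\to\infty$, it decreases to $\E e^{-Z_B}$.

By monotone convergence, there are $s_0$, a finite partition of the bursts into classes $\mathcal C_m$, and finite numbers $e_m\ge0$ with
\[
f_{s_0}\le e^{-e_m}\text{ on }\mathcal C_m,\qquad\sum\nolimits_m\nu(\mathcal C_m)e_m>c .
\]
Take $\rho$ so small that $n_m=\lfloor\nu(\mathcal C_m)/\rho\rfloor$ satisfies $\rho\sum_mn_me_m>c$. In each frame, every sensor draws $n_m$ bursts from $\nu$ conditioned on $\mathcal C_m$. Sensor $i$ then has rate at most $\lambda\alpha_i$.

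Fix the offsets and a sensor $i$. The window $[0,w_i]$ contains at least $\rho W-2$ of its frames, which we examine in order. Associate the interval $[u-b,u+b+s_0]$ with a burst of sensor $i$ starting at $u$. With probability $1-o(1)$, the intervals of the current frame are disjoint and lie inside it.

In that case, reveal the bursts of other sensors that start in these intervals. Also reveal the service times of sensor $i$ in the frame. This determines which of its updates with $S\le s_0$ are delivered. If the intervals overlap or leave the frame, count the frame as unsuccessful.

Given the past, the unrevealed start times are independent. Each is uniform on its own frame minus the intervals examined earlier. A frame of sensor $j$ meets at most $K+2$ frames of sensor $i$, so the deleted length is bounded. Each such start time thus has density at most $(1+o(1))\rho\alpha_j=O(1/N)$.

By Le Cam's inequality, the newly revealed bursts are within $o(1)$ in total variation of a Poisson process with intensity at most $\dd u\,\nu(\dd B)$. Less interference only helps, and a Poisson process is independent on disjoint intervals. So, uniformly in the past, the frame is unsuccessful with probability at most $\exp(-\sum_mn_me_m)+o(1)$. Multiplying over the frames proves the first claim.

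For $\nu=\ell\delta_{\{0\}}$, take one class and $\rho=\ell$. The design does not depend on $s_0$, and letting $s_0\to\infty$ gives the second claim.

\subsection{Proof of Proposition \ref{det}}
Fix a burst measure $\nu$ with $\int|B|\,\dd\nu<\lambda$, and write $\varphi=\varphi_\nu$. Fix a finite set $\mathcal S\subset(0,\infty)$ and an integer $M\ge8$. Put $\delta=1/M$ and
\[
\gamma_s(x)=\varphi'(s)\exp\big(-(1+x)\varphi(s+\delta)/M\big).
\]
This function is convex and decreasing in $x$.

\begin{lem}[Patterns]\label{pat}
There are an integer $b$ and sets $A_1,\dots,A_{M^2}\subset[0,b)$, each of size at most $\lambda b/M$, with the following property. Take any index $r$, any $m\le M^2$, and any indices $r_1,\dots,r_m\neq r$, possibly repeated. Take any $\tau_1,\dots,\tau_m\in[-b,b]$ and $s\in\mathcal S$, and put $x=\sum_l(1-|\tau_l|/b)$. Then at least $(b/M)(\gamma_s(x)-\delta)$ points $t\in A_r\cap[0,b-s]$ are such that $A_r$ misses $(t,t+s)$ and every $A_{r_l}+\tau_l$ misses $[t,t+s)$.
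\end{lem}
\begin{proof}
Let the $A_r$ be independent copies of $\Pi_{\nu/M}\cap[0,b)$, and let $b\to\infty$. By the law of large numbers, the size bounds hold with probability tending to one.

First let all $\tau_l\in\delta\mathbb Z$. Let $Y$ count the points in question, with $[t-\delta,t+s)$ in place of $[t,t+s)$. By the Mecke formula \cite{last}, the points of $\Pi_{\nu/M}$ followed by a gap of at least $s$ have rate $\varphi'(s)e^{-\varphi(s)/M}/M$.

Let $m(t)$ be the number of intervals $[\tau_l,\tau_l+b)$ that meet $[t-\delta,t+s)$. By the Harris inequality, all shifted patterns miss $[t-\delta,t+s)$ with probability at least $e^{-m(t)\varphi(s+\delta)/M}$. This holds even when indices repeat, and these patterns are independent of $A_r$. Since $\int_0^bm(t)\,\dd t\le bx+O(1)$, Jensen's inequality gives
\[
\E Y\ge\frac1M\int_0^{b-s}\gamma_s(m(t))\,\dd t\ge\frac bM\gamma_s(x)-O(1).
\]

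The count $Y$ is a function of $O(b)$ independent variables, namely the bursts of each pattern that start in each unit interval. Changing one of them affects only times $t$ in a bounded number of intervals of bounded length. Counted points are at least $s$ apart, so $Y$ changes by $O(1)$. By McDiarmid's inequality, $Y<\E Y-\delta b/(2M)$ has probability exponentially small in $b$.

There are only polynomially many choices of indices, grid shifts and $s$. So for large $b$, one realization works for all of them. For general shifts, round down to $\delta\mathbb Z$. The enlarged interval absorbs the rounding, and $x$ changes by $O(1/b)$.
\end{proof}

For an integer $k$ and $\beta\in(0,1)$, let $n(\rho,\beta)$ be the largest number of $a\in\{0,\dots,k-1\}$ for which $a\rho\bmod1$ lies in one closed arc of length $\beta$.

\begin{lem}[Periods]\label{rot}
Let $m=k\beta\ge1$. If $\rho$ has a density that is bounded by $A$ and supported in $[0,A]$, then $\E(n(\rho,\beta)-m)^+\le c_Am^{3/4}$, where $c_A$ depends only on $A$.
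\end{lem}
\begin{proof}
Put $Q=km^{-1/4}\ge1$. By Dirichlet's theorem there are coprime integers $r,q$ with $1\le q\le Q$ and $\epsilon=|q\rho-r|\le1/Q$. Almost surely $\epsilon>0$.

Suppose $a\rho-y\in[\theta,\theta+\beta]$ for an integer $y$, and put $u=ar-yq$. Then $q(a\rho-y)=u+a(q\rho-r)$, so the integer $u$ takes at most $q\beta+k\epsilon+1$ values. Given $u$, the integer $a$ is determined modulo $q$ and lies in an interval of length $\min\{k,q\beta/\epsilon\}$. Hence
\begin{align*}
n(\rho,\beta)&\le(q\beta+k\epsilon+1)\big(\min\{k/q,\beta/\epsilon\}+1\big)\\
&\le m+m^{3/4}+2m^{1/4}\big(\sqrt{m/(q\epsilon)}+1\big).
\end{align*}
For each $q$, at most $Aq+3$ values of $r$ are possible. Integrating over $|q\rho-r|\le1/Q$ gives
\[
\E(q\epsilon)^{-1/2}\le A\sum_{q\le Q}\frac{4(Aq+3)}{Q^{1/2}q^{3/2}}\le8A(A+3).\qedhere
\]
\end{proof}

\emph{1) The design.} Fix $b$ and the patterns from Lemma \ref{pat}, and let $N$ be large. Divide the sensors into $M^2$ classes, each with $\sum\alpha_i\le2/M^2$. Put $\beta_i=M\alpha_i<1$. A sensor $i$ in class $r$ starts a \emph{block} of length $b$ once per period
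\[
T_i\in[b/\beta_i,(1+\delta)b/\beta_i],
\]
and sends the pattern $A_r$ in each block. Its rate is at most $\lambda\alpha_i$. Every window of length $w_i$ contains at least
\[
k=\lfloor MW/((1+\delta)b)\rfloor-1
\]
of its blocks. Note that $k\beta_j$ is of order $W/N\to\infty$.

Let $d_{ij}=\lceil(n(T_i/T_j,\beta_j)-k\beta_j)^+\rceil$. Choose the periods to minimize the nonnegative integer $\sum_{i\ne j}d_{ij}$. Redrawing one period $T_i$ uniformly from its interval cannot decrease this sum. After redrawing, $T_i/T_j$ and $T_j/T_i$ satisfy Lemma \ref{rot} with $A$ depending only on $\delta$ and $K$. So, uniformly in $i$,
\[
\sum\nolimits_{j\ne i}d_{ij}=O\big(N(W/N)^{3/4}\big)=o(k).
\]
Consequently, for all offsets, all $t$, and every set $\mathcal J$ of sensors other than $i$,
\begin{multline}\label{pair}
\#\{(a,j):0\le a<k,\ j\in\mathcal J,\ t+aT_i\text{ in a block of }j\}\\
\le k\Big(\sum\nolimits_{j\in\mathcal J}\beta_j+o(1)\Big).
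\end{multline}

\emph{2) Undisturbed updates.} Consider $k$ consecutive blocks of sensor $i$ in $[0,w_i]$. Call one \emph{good} if it meets at most $M^2$ blocks of other sensors, none of them from the class of $i$.

Any block that meets it contains one of its two endpoints. By \eqref{pair}, there are at most $k(2M+o(1))$ meetings in total, and at most $k(4\delta+o(1))$ within the class of $i$. So $k'\ge(1-7\delta)k$ blocks are good.

Let $bx_a$ be the summed overlap length of block $a$ with the blocks of other sensors. Integrating \eqref{pair} over $t$ in the first block gives $\sum_ax_a\le k(M+1)$. Apply Lemma \ref{pat} to each good block and use Jensen's inequality. For each $s\in\mathcal S$, at least
\[
\frac{k'b}M\Big(\gamma_s\Big(\frac{M+1}{1-7\delta}\Big)-\delta\Big)
\]
updates of sensor $i$ have $\min\{X(t),w_i-t\}\ge s$.

Put $v(s)=\varphi'(s)e^{-\varphi(s)}>0$, and recall that $kb/M\sim W/(1+\delta)$. Given $\zeta>0$, choose $M$ large and then $N$ large. The number above is then at least $(1-\zeta)v(s)W$, for all $s\in\mathcal S$, all sensors and all offsets.

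\emph{3) The exponent.} If $S$ is bounded, take $s$ with $\Lambda(s)=\infty$. Then \eqref{viol} vanishes for every sensor.

Otherwise, write $\mathcal S=\{\sigma_1<\dots<\sigma_n\}$ and $\sigma_0=0$. By \eqref{viol},
\[
\Gamma\ge(1-\zeta)W\sum_{l=1}^nv(\sigma_l)\big(\Lambda(\sigma_l)-\Lambda(\sigma_{l-1})\big).
\]
The function $v$ is nonincreasing. Let $\mathcal S$ increase to a countable dense set containing its discontinuities. The sum then increases to $I(\varphi_\nu)$.

Finally, the restriction $\int|B|\,\dd\nu<\lambda$ does not change the supremum in \eqref{C2}, because $I(\theta\varphi)\ge\theta I(\varphi)$ for $0<\theta<1$. Hence $\nu$, $\mathcal S$ and $\zeta$ can be chosen so that $\Gamma\ge cW$ for all large $N$.

\end{document}
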